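\documentclass[a4paper,11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,bm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PG}{\mathcal{P}(G_N)}
\newcommand{\bk}{\bm{k}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bt}{\bm{\tau}}
\newcommand{\mmu}{\bm{m}_\mu}
\newcommand{\mnu}{\bm{m}_\nu}

\begin{document}

\title[Fourier-based and Wasserstein metrics: a short proof]{A Short Proof of the Equivalence of Periodic Fourier-based and Wasserstein Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Auricchio, Codegoni, Gualandi, Toscani and Veneroni proved that, on a regular grid, two periodic Fourier-based metrics are equivalent to the Wasserstein distances $W_1$ and $W_2$, with explicit constants. We obtain their four inequalities from two short computations. One first-order identity gives both bounds on the Fourier-based metrics, and one explicit coupling gives both bounds on the Wasserstein distances. Neither Kantorovich duality nor any other theorem of optimal transport is used. The proof works in every dimension. In the plane it returns three of the original constants and divides the fourth by four.
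\end{abstract}

\keywords{Fourier-based metrics; Wasserstein distance; maximal coupling; discrete measures}
\subjclass[2020]{60E10, 60E15, 49Q22}

\maketitle

\section{Introduction}

A normalized grey scale image is a probability measure on a grid of pixels. Wasserstein distances compare two such measures in a geometrically meaningful way, but each evaluation requires the solution of a large transport problem \cite{PC}. It is therefore useful to have cheaper metrics whose relation to the Wasserstein ones is known explicitly.

Natural candidates come from kinetic theory, where Gabetta, Toscani and Wennberg \cite{GTW} introduced
\begin{equation}\label{ds}
 d_s(\mu,\nu):=\sup_{\bk\ne 0}\frac{|\hat\mu(\bk)-\hat\nu(\bk)|}{|\bk|^s},
 \qquad \hat\mu(\bk):=\int_{\R^d}e^{-i\bk\cdot\bx}\,d\mu(\bx).
\end{equation}
Integral versions appear in \cite{BG}, and the subject is surveyed in \cite{CT}. For measures on a grid of mesh $1/N$ in the unit square, Auricchio, Codegoni, Gualandi, Toscani and Veneroni \cite{ACGTV} replaced the supremum in \eqref{ds} by the quadratic mean over a period $[0,T]^2$, where $T=2\pi N$. They called the resulting quantity $f_{s,2}$ a \emph{periodic Fourier-based metric}. Their main result \cite[Theorems 7--10]{ACGTV} consists of the inequalities
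\begin{align}
 f_{1,2}&\le W_1, & f_{2,2}&\le 2\sqrt2\,W_2\quad\text{(for equal centers)},\label{old1}\\
 W_1&\le \frac{T^2}{2\pi}\,f_{1,2}, & W_2^2&\le\frac{T^3}{\pi}\,f_{2,2}.\label{old2}
\end{align}

In \cite{ACGTV} each inequality has its own argument. The first is the classical Lipschitz estimate for the complex exponential. The second splits a second-order Taylor expansion into two remainders, and controls them through second moments and the triangle inequality for $W_2$. The third rests on Kantorovich--Rubinstein duality: an optimal potential is normalized, and then paired with $\mu-\nu$ by means of the Cauchy--Schwarz inequality and Parseval's identity. The fourth is reduced to the third by comparing $W_2^2$ with $W_1$ and $f_{1,2}$ with $f_{2,2}$.

Later work has mostly dealt with related metrics. Cao and Gong \cite{CG} study generating functions on $\mathbb N$, again with the Taylor splitting, which they trace to \cite{CT}, and with the passage through $W_1$. A discretized one-dimensional version of $f_{1,2}$ is compared with the total variation distance in \cite{ACGZ}. Comparisons for measures that are not confined to a grid can be found in \cite{ABGT,HKR,Mo}. We know of no other proof of the full statement \eqref{old1}--\eqref{old2}.

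In this paper we treat the two orders together, so that each of the lines \eqref{old1} and \eqref{old2} takes one computation. For \eqref{old1}, we write $\hat\mu-\hat\nu$ as an integral along segments. When the centers agree, a constant may be subtracted from the exponential in this integral, which yields the second power of $|\bk|$ without a second-order expansion. In the plane we obtain the stronger bound $f_{2,2}\le W_1/\sqrt2$. For \eqref{old2}, we observe that nothing has to be optimized: a plan that leaves the common mass in place already achieves both constants. This removes the duality theorem, as well as the reduction of one order to the other.

The tools are classical, and our contribution is to show that they suffice. Moving mass along segments is the idea behind displacement interpolation \cite{Mc}. The plan that fixes the common mass is the maximal coupling \cite{Li}, whose use for bounding Wasserstein distances is standard \cite[Theorem 6.15]{Vi}. The combination of Cauchy--Schwarz and Parseval is retained from \cite{ACGTV}, and our proof of $f_{1,2}\le W_1$ is essentially the usual one. Our improved bound on $f_{2,2}$, with $W_2$ in place of $W_1$, can also be deduced from a sharp estimate of Bo{\l}botowski and Bouchitt\'e for the Zolotarev distance \cite[Theorem 4.1]{BB}. None of these results is assumed below.

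Section \ref{sec:def} fixes the notation. Section \ref{sec:eq} proves the equivalence, and then extends it to measures with different centers and to other metrics. Section \ref{sec:end} closes the paper with a few comments.

\section{Metrics for measures on a regular grid}\label{sec:def}

We work in $\R^d$, $d\ge1$, with the Euclidean norm $|\cdot|$. All measures have finite support, so every expectation is a finite sum.

\begin{definition}[Regular grid]
For an integer $N\ge1$, let
\[
 G_N:=\Big\{0,\frac1N,\dots,\frac{N-1}{N}\Big\}^d\subset[0,1]^d,\qquad T:=2\pi N.
\]
We write $\PG$ for the set of probability measures on $G_N$. The mass of $\mu\in\PG$ at $\bx$ is $\mu_{\bx}$, and its \emph{center} is $\mmu:=\sum_{\bx}\mu_{\bx}\bx$.
\end{definition}

\begin{definition}[Wasserstein distance]
A \emph{coupling} of $\mu$ and $\nu$ is a pair of random vectors $(\bX,\bY)$ with laws $\mu$ and $\nu$. Its joint law is a \emph{transport plan}. For $s\ge1$,
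\[
 W_s(\mu,\nu)^s:=\inf\,\E|\bX-\bY|^s,
\]
where the infimum runs over all couplings.
\end{definition}

By the Cauchy--Schwarz inequality, $W_1\le W_2$.

\begin{definition}[Periodic Fourier-based metric, \cite{ACGTV}]
For $s\ge0$,
\begin{equation}\label{pfm}
 f_{s,2}(\mu,\nu):=\bigg(\frac1{T^d}\int_{[0,T]^d}
 \frac{|\hat\mu(\bk)-\hat\nu(\bk)|^2}{|\bk|^{2s}}\,d\bk\bigg)^{1/2}\in[0,+\infty].
\end{equation}
\end{definition}

A quadratic mean does not exceed a supremum, so $f_{s,2}\le d_s$.

\section{The equivalence of the metrics}\label{sec:eq}

The whole proof of \eqref{old1}--\eqref{old2} is in Section \ref{sec:main}. The other two subsections contain complements.

\subsection{\emph{Equivalence with the Wasserstein metrics $W_1$ and $W_2$}}\label{sec:main}

We first bound the Fourier-based metrics.

\begin{theorem}\label{th:up}
Let $\mu,\nu\in\PG$. Then $f_{1,2}(\mu,\nu)\le W_1(\mu,\nu)$. If $\mmu=\mnu$, then also
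\[
 f_{2,2}(\mu,\nu)\le\frac{\sqrt d}{2}\,W_1(\mu,\nu)\le\frac{\sqrt d}{2}\,W_2(\mu,\nu).
\]
\end{theorem}

\begin{proof}
Take any coupling $(\bX,\bY)$, and set $\bZ_t:=t\bX+(1-t)\bY\in[0,1]^d$ for $0\le t\le1$. The fundamental theorem of calculus, applied to $t\mapsto\E\,e^{-i\bk\cdot\bZ_t}$, gives
\begin{equation}\label{id}
 \hat\mu(\bk)-\hat\nu(\bk)=-i\int_0^1\E\Big[\bk\cdot(\bX-\bY)\;e^{-i\bk\cdot\bZ_t}\Big]\,dt .
\end{equation}
The right-hand side has modulus at most $|\bk|\,\E|\bX-\bY|$.

If $\mmu=\mnu$, then $\E(\bX-\bY)=0$, so we may subtract a constant from the exponential in \eqref{id}. We subtract its value at $\bc:=(\frac12,\dots,\frac12)$. Since
\[
 \big|e^{-i\bk\cdot\bZ_t}-e^{-i\bk\cdot\bc}\big|\le|\bk|\,|\bZ_t-\bc|\le\frac{\sqrt d}{2}\,|\bk|,
\]
the modulus is now at most $\frac{\sqrt d}{2}|\bk|^2\,\E|\bX-\bY|$. Taking the infimum over couplings, we get $f_{1,2}\le d_1\le W_1$ in general, and $f_{2,2}\le d_2\le\frac{\sqrt d}{2}W_1$ for equal centers.
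\end{proof}

The reverse bound holds for all orders at once, whatever the centers are.

\begin{theorem}\label{th:down}
Let $\mu,\nu\in\PG$ and $s\ge1$. Then
\[
 W_s(\mu,\nu)^s\le\tfrac12\,d^{\,s}N^{d/2}\,T^s\,f_{s,2}(\mu,\nu).
\]
\end{theorem}

\begin{proof}
We may assume that $\sigma:=\mu-\nu\ne0$. Its positive and negative parts $\sigma^\pm$ have the same mass $\theta:=\frac12\sum_{\bx}|\sigma_{\bx}|$. Put mass $\min\{\mu_{\bx},\nu_{\bx}\}$ on each pair $(\bx,\bx)$, and add mass $\sigma^+_{\bx}\sigma^-_{\by}/\theta$ on each pair $(\bx,\by)$. The marginals are $\min\{\mu,\nu\}+\sigma^+=\mu$ and $\min\{\mu,\nu\}+\sigma^-=\nu$. This plan moves only the mass $\theta$, over distances at most $\sqrt d$. Hence, by Cauchy--Schwarz on the $N^d$ points of the grid,
\begin{equation}\label{plan}
 W_s(\mu,\nu)^s\le d^{\,s/2}\,\theta\le\tfrac12\,d^{\,s/2}N^{d/2}\Big(\sum_{\bx}\sigma_{\bx}^2\Big)^{1/2}.
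\end{equation}
The functions $\bk\mapsto e^{-i\bk\cdot\bx}$, $\bx\in G_N$, are orthonormal for the measure $T^{-d}d\bk$ on $[0,T]^d$, because $T\bx\in2\pi\mathbb Z^d$. As $|\bk|\le\sqrt d\,T$ on this cube,
\begin{equation}\label{pars}
 \sum_{\bx}\sigma_{\bx}^2=\frac1{T^d}\int_{[0,T]^d}|\hat\mu(\bk)-\hat\nu(\bk)|^2\,d\bk
 \le(\sqrt d\,T)^{2s}f_{s,2}(\mu,\nu)^2 .
\end{equation}
Inserting \eqref{pars} in \eqref{plan} proves the claim.
\end{proof}

Now let $d=2$. Theorem \ref{th:up} gives \eqref{old1}, with $\sqrt2/2$ in place of $2\sqrt2$. The constant in Theorem \ref{th:down} is $NT=T^2/(2\pi)$ for $s=1$ and $2NT^2=T^3/\pi$ for $s=2$, which is exactly \eqref{old2}. This completes the proof of the main result of \cite{ACGTV}.

\subsection{\emph{Measures with different centers}}

Let $\bt:=\mmu-\mnu$, and let $\nu_{\bt}$ be the image of $\nu$ under $\bx\mapsto\bx+\bt$. To remove the condition on the centers, the authors of \cite{ACGTV} propose
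\[
 \mathcal F_{2,2}(\mu,\nu):=\big(f_{2,2}(\mu,\nu_{\bt})^2+|\bt|^2\big)^{1/2},
\]
and they indicate that the equivalence with $W_2$ carries over. Some care is needed, because $\nu_{\bt}$ is in general not supported on $G_N$. We define $f_{2,2}(\mu,\nu_{\bt})$ by \eqref{pfm}, with the same $T$. The two computations above then give explicit constants.

\begin{corollary}
For all $\mu,\nu\in\PG$,
\begin{align*}
 \mathcal F_{2,2}(\mu,\nu)&\le\max\{1,\sqrt d/2\}\,W_2(\mu,\nu),\\
 W_2(\mu,\nu)^2&\le\tfrac12\,d^{\,3/2}N^{d/2}\,T\sqrt{1+d\,T^2}\;\mathcal F_{2,2}(\mu,\nu).
\end{align*}
\end{corollary}

\begin{proof}
Let $(\bX,\bY)$ be a coupling of $\mu$ and $\nu$. Write \eqref{id} for the pair $(\bX,\bY+\bt)$, whose interpolating point is $\bZ_t+(1-t)\bt$. Since $\E(\bX-\bY-\bt)=0$, for each $t$ we may subtract from the exponential its value at $\bc+(1-t)\bt$. As in Theorem \ref{th:up}, we get $f_{2,2}(\mu,\nu_{\bt})\le\frac{\sqrt d}{2}\E|\bX-\bY-\bt|$, and so
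\[
 \mathcal F_{2,2}(\mu,\nu)^2\le\frac d4\,\E|\bX-\bY-\bt|^2+|\bt|^2 .
\]
The first inequality follows, because $\E|\bX-\bY-\bt|^2+|\bt|^2=\E|\bX-\bY|^2$.

Next, $\widehat{\nu_{\bt}}(\bk)=e^{-i\bk\cdot\bt}\hat\nu(\bk)$ implies $|\hat\mu(\bk)-\hat\nu(\bk)|\le|\hat\mu(\bk)-\widehat{\nu_{\bt}}(\bk)|+|\bk||\bt|$. We take quadratic means over $[0,T]^d$ and use the equality in \eqref{pars}:
\begin{align*}
 \Big(\sum_{\bx}(\mu_{\bx}-\nu_{\bx})^2\Big)^{1/2}
 &\le d\,T^2 f_{2,2}(\mu,\nu_{\bt})+\sqrt d\,T\,|\bt|\\
 &\le\sqrt d\,T\sqrt{1+d\,T^2}\;\mathcal F_{2,2}(\mu,\nu).
\end{align*}
Together with \eqref{plan} for $s=2$, this gives the second inequality.
\end{proof}

For $d\le4$ the first inequality reads $\mathcal F_{2,2}\le W_2$, and equality holds for any two Dirac masses.

\subsection{\emph{Other metrics and other exponents}}

The proof of Theorem \ref{th:up} shows that $f_{1,2}\le d_1\le W_1$. Combining this with Theorem \ref{th:down}, we recover \cite[Corollary 1]{ACGTV} in every dimension.

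\begin{corollary}
For all $\mu,\nu\in\PG$,
\[
 d_1(\mu,\nu)\le W_1(\mu,\nu)\le\frac d2\,N^{d/2}\,T\,d_1(\mu,\nu).
\]
\end{corollary}

The same holds if the supremum in \eqref{ds} is restricted to $[0,T]^d\setminus\{0\}$, as in \cite[Section 3]{ACGTV}, since the restricted supremum also lies between $f_{1,2}$ and $W_1$.

\begin{remark}
The square on $W_2$ in \eqref{old2} cannot be dropped. Distinct grid points are at least $1/N$ apart, so $W_1\le N W_2^2$. For equal centers, Theorem \ref{th:up} then gives $f_{2,2}\le\frac{\sqrt d}{2}N\,W_2^2$. Thus, on a fixed grid, $f_{2,2}$ is comparable from both sides with $W_2^2$. In particular, if $\mu\ne\nu$ have the same center, the ratio $W_2/f_{2,2}$ is unbounded along the pairs $(\mu,(1-\varepsilon)\mu+\varepsilon\nu)$ as $\varepsilon\to0$.
\end{remark}

\section{Conclusions}\label{sec:end}

The equivalence between periodic Fourier-based and Wasserstein metrics needs only the fundamental theorem of calculus, the Cauchy--Schwarz inequality and the orthogonality of exponentials. The proof also separates the roles of the hypotheses. The bounds on the Fourier-based metrics use only that the supports lie in the unit cube, so their constants do not depend on $N$. The reverse bounds use the grid, and they pass through the total variation distance $\theta$ at no cost in the constants of \cite{ACGTV}. This is why they require no information about optimal plans or potentials.

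\end{document}
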